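\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Dind}{\Delta_{\rm ind}}
\newcommand{\Dcom}{\Delta_{\rm com}}

\begin{document}

\title{Deception in Turret Defense: The Worst-Case Value of Concealing Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many extra breaches can a team of Attackers gain by hiding how fast they are?
We study a Turret that guards a circular target against $n$ Attackers, each with a private maximum speed taken from its own public list of at most $m$ candidates.
The Turret observes all motion and may randomize.
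We prove that, in the worst case over initial positions and lists, its minimax regret relative to an informed Turret is $(\frac{m-1}{2m}-o(1))n$ breaches, for each fixed $m\ge2$ as $n\to\infty$.
The upper bound is achieved by guessing the speeds once and never revising the guess.
The lower bound comes from a nested sequence of dilemmas in which an informed Turret would capture every Attacker.
If the Attackers instead share one speed, the worst-case regret is exactly $\lfloor n^2/4\rfloor/n$ for two candidates, and it stays below $n/e$ for any finite number of candidates.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{aximum} speeds are normally treated as public parameters of a differential game~\cite{isaacs}.
In perimeter defense they determine which intruders can be stopped~\cite{local,circular} and in which order they should be engaged~\cite{trp}.
A defender who watches an intruder, however, only obtains a lower bound on its maximum speed.

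Shishika, Von Moll, Maity, and Dorothy~\cite{source} showed that this gap can be exploited.
In their game, two Attackers with a common maximum speed, either slow or fast, approach a target guarded by a Turret.
From certain initial conditions, slow motion forces the Turret to guess, and a wrong guess costs one capture.
They mention Attackers with individual capabilities as a possible generalization.

We are interested in the \emph{size} of this effect for a large team.
It is not evident that the loss should accumulate.
An Attacker that uses its extra speed reveals it, so the Turret may test a hypothesis on a few Attackers and then adapt.
The Turret can also randomize.
We therefore measure the value of concealment by minimax regret: the expected number of breaches that the best randomized Turret concedes in excess of the complete-information value.

Let $\Dind(n,m)$ be the largest such regret over all initial positions of $n$ Attackers and all assignments of a list of at most $m$ candidate speeds to each Attacker.
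Our main result is
\begin{equation}\label{eq:headline}
\lim_{n\to\infty}\frac{\Dind(n,m)}{n}=\frac{m-1}{2m}\qquad\text{for every } m\ge2 .
\end{equation}
The worst-case loss is thus a quarter of the team for two candidates and a third for three, and it approaches one half as the lists grow.

The contributions are:
(i) a Turret strategy that meets the bound in \eqref{eq:headline} from every initial condition without updating its estimate of the speeds (Theorem~\ref{thm:guess});
(ii) configurations and an Attacker strategy showing that no Turret has a better worst-case constant (Theorem~\ref{thm:main});
(iii) a proof that, for lists of unrestricted length, a blind sweep is within $O(n/\log n)$ of the best worst-case regret (Theorems~\ref{thm:sweep} and~\ref{thm:long}); and
(iv) bounds for Attackers with a common speed, which are exact for $m=2$ and give a smaller constant than \eqref{eq:headline} for every $m\ge3$ (Theorem~\ref{thm:common}).
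We do not determine the common-speed constant for $m\ge3$.
Our lower bounds use slow Attackers near the perimeter at widely separated angular scales.
They limit what a Turret can guarantee, and they do not describe a typical engagement.

\subsection{Related Work}

\paragraph*{Concealment of Speed}
Besides~\cite{source}, the closest work is that of Wu et al.~\cite{wu}, who give dilemma conditions for two Attackers with different unknown speeds in a reach-avoid game.
They also review extensions of~\cite{source} to a continuum of speeds.
Mahapatra et al.~\cite{mahapatra} study an evader that hides its speed in the Homicidal Chauffeur game.
These works identify states at which one or two agents can deceive.
Existence of a value under asymmetric information is studied in~\cite{cardaliaguet}, and the value of private information is computed for path planning on graphs in~\cite{rostobaya}.
We are not aware of earlier sharp bounds on the value of concealed speed as a function of team size.

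\paragraph*{Defense against Many Attackers}
Biediger et al.~\cite{biediger} place drones at geometrically growing angles on both sides of a turret to lengthen its tour.
We use a similar layout, in which the Turret's task resembles routing on a line with deadlines~\cite{tsitsiklis}.
In competitive perimeter defense~\cite{bajaj}, the speed is known and the arrivals are not.
Here every Attacker is visible from the start, and the Attackers choose when to disclose their speeds.

\paragraph*{Decisions under Uncertainty}
Several of our tools come from other fields.
The upper bound uses Thompson sampling~\cite{thompson}, through the fact that the sampled and true parameters have the same law~\cite{russo}, and a symmetry argument like that for dueling algorithms~\cite{dueling}.
The choice of a uniformly random scale appears in selective prediction~\cite{drucker,qiao}.
The tail $1/k$ in Theorem~\ref{thm:long} and the common-speed upper bound are taken from pricing without priors~\cite{pricing}.
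The prior in the common-speed lower bound is of the kind used for ski rental~\cite{karlin}.
The main new element is an Attacker strategy under which the Turret cannot test a guess without committing to it.

\section{Preliminaries}
This section states the game, recalls the two-Attacker dilemma, and defines the quantity that we study.

\subsection{Problem Formulation}
We use the dynamics of~\cite{source}.
The target is the unit disk.
The Turret is at its center, with pointing angle $\theta_T$ satisfying
\begin{equation}
\theta_T(0)=0,\qquad |\dot\theta_T|\le1 .
\end{equation}
Angles increase counterclockwise (CCW) and decrease clockwise (CW).
Attacker $A_i$, $1\le i\le n$, has position $\x_i$ with polar coordinates $(r_i,\theta_i)$, where $r_i(0)>1$ and $\theta_i(0)\in(-\pi,\pi]$.
Its path is Lipschitz, with
\begin{equation}\label{eq:speed}
\|\dot\x_i\|\le\nu_i,\qquad \nu_i\in(0,1].
\end{equation}
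We call $\bnu=(\nu_1,\dots,\nu_n)$ the \emph{profile}.

An Attacker \emph{breaches} if it reaches the unit circle at a time $t$ without having been aligned with the Turret during $[0,t]$.
An alignment no later than its arrival is a \emph{capture}.
An Attacker that does not breach is \emph{stopped}.
The payoff $J$ is the number of breaches.
For convenience, paths are defined for all $t\ge0$; their continuation after a capture or breach has no effect on $J$.

\begin{assumption}
The profile belongs to a public finite set $\cN$. The Attacker team knows the profile.
\end{assumption}
\begin{assumption}
The Turret observes the entire past motion of all Attackers, and nothing else about the profile.
\end{assumption}

Accordingly, a pure Turret strategy $\gamma$ is a nonanticipative map from $1$-Lipschitz Attacker paths to Turret paths: inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$.
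Let $J(\gamma,\bnu)$ be the maximum payoff against $\gamma$ over the paths satisfying \eqref{eq:speed}.
A Turret that knows the profile can guarantee
\begin{equation}
V(\bnu)=\min_\gamma J(\gamma,\bnu).
\end{equation}

\subsection{Motivating Example: A Single Dilemma}
In the example of~\cite{source}, $V=0$ for slow Attackers and $V=1$ for fast Attackers.
Committing to CW motion concedes $0$ or $2$ breaches respectively, while committing to CCW motion concedes $1$ in both cases.
Each choice is therefore off by one breach for one of the two speeds, and a fair coin loses $1/2$ in expectation.
This is a quarter of the team.
We will see that two candidate speeds never yield a larger fraction, while additional candidates do.

\subsection{Value of Concealment}
\begin{definition}[Minimax Regret]
For given initial positions and a given set $\cN$, let
\begin{equation}
\Delta=\min_{\lambda}\max_{\bnu\in\cN}\ \E_{\gamma\sim\lambda}\big[J(\gamma,\bnu)-V(\bnu)\big],
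\end{equation}
where $\lambda$ ranges over mixtures of pure Turret strategies.
\end{definition}
The vector $(J(\gamma,\bnu))_{\bnu\in\cN}$ takes finitely many values.
Hence the minimax theorem for matrix games gives
\begin{equation}\label{eq:dual}
\Delta=\max_{\mu}\min_\gamma\ \E_{\bnu\sim\mu}\big[J(\gamma,\bnu)-V(\bnu)\big],
\end{equation}
where $\mu$ ranges over all priors on $\cN$, including correlated ones.

\begin{definition}[Individual and Common Speeds]
We write $\Dind(n,m)$ for the supremum of $\Delta$ over all initial positions and all sets $\cN=S_1\times\dots\times S_n$ with $|S_i|\le m$.
We write $\Dcom(n,m)$ for the corresponding supremum over the sets $\cN=\{(\nu,\dots,\nu):\nu\in S\}$ with $|S|\le m$.
\end{definition}
The setting of~\cite{source} is the common-speed model with $n=m=2$.

\begin{remark}[What the Attackers Know]
The definition of $J(\gamma,\bnu)$ lets the Attackers see the outcome of the Turret's randomization.
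Our upper bounds hold even then.
Our lower bounds use feedback strategies that observe only $\theta_T$, so they do not rely on this advantage.
These strategies switch finitely many times, and their play against $\gamma$ is defined by proceeding from one switch to the next.
\end{remark}

\section{Complete-information Game}
We do not need to solve the complete-information game with $n$ Attackers.
Two properties of it suffice.

\subsection{One Attacker}
Let $w(r;\nu)=\int_1^r\sqrt{\nu^{-2}-\rho^{-2}}\,d\rho$.
By~\cite[Lemma~1]{source}, an Attacker outside the target satisfies
\begin{equation}\label{eq:rate}
\frac{d}{dt}\big(\theta_i-w(r_i;\nu_i)\big)\le1 .
\end{equation}
Equality holds when it runs at full speed, in the CCW sense, toward a tangent point of the circle of radius $\nu_i$.
The mirror statement holds for CW motion.
This gives the known one-Attacker solution~\cite{local,circular}, which we need in the following form.

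\begin{lemma}\label{lem:one}
Let $w_i=w(r_i(0);\nu_i)$.
If $0\le\theta_i(0)\le w_i$, the sweep $\theta_T(t)=t$ stops $A_i$.
If $-w_i\le\theta_i(0)\le0$, the sweep $\theta_T(t)=-t$ stops $A_i$.
Moreover,
\begin{equation}\label{eq:Vlower}
V(\bnu)\ge\#\{i:|\theta_i(0)|>w_i\}.
\end{equation}
\end{lemma}
\begin{proof}
In the first case, \eqref{eq:rate} gives $\theta_i(t)-t\le w(r_i(t);\nu_i)$.
The right side vanishes at the perimeter, so alignment occurs no later than arrival.
The second case is symmetric.

Now let $\epsilon=|\theta_i(0)|-w_i>0$, and follow $g=\theta_i-\theta_T$ continuously.
The Attacker runs toward the tangent point in the sense given by the sign of $g$.
Then $|g|-w$ does not decrease, and $w\le\pi-\epsilon$ throughout.
Whenever $|g|$ reaches $\pi+\epsilon/2$, shift $g$ by $2\pi$ toward zero and reverse the sense.
After the shift, $|g|-w\ge\epsilon/2$, so alignment never occurs.
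Since $\sqrt{r_i^2-\nu_i^2}$ decreases at rate $\nu_i$ and $|\dot g|\le2$, the Attacker breaches after finitely many reversals.
All Attackers counted in \eqref{eq:Vlower} can do this simultaneously.
\end{proof}

\subsection{Playing the Wrong Game}
\begin{lemma}\label{lem:ghost}
For every profile $\bnu'$ there is a pure strategy $\gamma_{\bnu'}$ such that, for every profile $\bnu$,
\begin{equation}\label{eq:ghost}
J(\gamma_{\bnu'},\bnu)\le V(\bnu')+\#\{i:\nu_i>\nu_i'\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma'$ attain $V(\bnu')$.
Given the observed paths, let $t_i$ be the supremum of the times $t$ for which $\x_i$ is $\nu_i'$-Lipschitz on $[0,t]$.
Define a virtual Attacker by $\tilde\x_i(t)=\x_i(\min\{t,t_i\})$.
The virtual paths depend nonanticipatively on the real ones and are admissible for $\bnu'$.

Let $\gamma_{\bnu'}$ apply $\gamma'$ to the virtual paths.
At most $V(\bnu')$ virtual Attackers breach.
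If $\nu_i\le\nu_i'$, then $\tilde\x_i=\x_i$, so $A_i$ has the same outcome as its virtual copy.
\end{proof}

\section{Turret Limiting the Loss}
The guarantees in this section hold from every initial condition.

\subsection{Guessing Once}
\begin{theorem}\label{thm:guess}
Let $\cN\subseteq S_1\times\dots\times S_n$ with each $S_i$ finite.
There is a distribution of a guess $\bnu'\in\cN$ such that, for every $\bnu\in\cN$,
\begin{equation}\label{eq:guess}
\E\,J(\gamma_{\bnu'},\bnu)-V(\bnu)\le\frac12\sum_{i=1}^n\Big(1-\frac1{|S_i|}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Fix a prior $\mu$, and draw $\bnu$ and $\bnu'$ independently from it.
Then $\E V(\bnu')=\E V(\bnu)$.
By symmetry and the Cauchy--Schwarz inequality,
\[
\Prob(\nu_i>\nu_i')=\frac12\Big(1-\sum_{v\in S_i}\Prob(\nu_i=v)^2\Big)\le\frac12\Big(1-\frac1{|S_i|}\Big).
\]
Taking expectations in \eqref{eq:ghost} shows that, for every prior, some guess has expected regret at most the right side of \eqref{eq:guess}.
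The minimax theorem, applied to the matrix $J(\gamma_{\bnu'},\bnu)-V(\bnu)$ indexed by $\cN\times\cN$, completes the proof.
\end{proof}

\subsection{Sweeping}
\begin{theorem}\label{thm:sweep}
Let the Turret sweep CCW at full rate if at least half of the initial angles lie in $[0,\pi]$, and CW otherwise.
Then $J\le V(\bnu)+\lfloor n/2\rfloor$ for every profile.
If the direction is instead chosen by a fair coin, the expected number of stopped Attackers is at least $(n-V(\bnu))/2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:one}, the set $U=\{i:|\theta_i(0)|\le w_i\}$ has at least $n-V(\bnu)$ members.
The CCW sweep stops those with $\theta_i(0)\ge0$, and the CW sweep stops the others.
The first rule therefore misses at most $\lfloor n/2\rfloor$ members of $U$.
The second stops each member with probability at least $1/2$.
\end{proof}

\section{Attackers Forcing Repeated Dilemmas}\label{sec:lower}
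We now show that these simple strategies are asymptotically optimal in the worst case.
We first encode a partition of $\{1,\dots,N\}$ in the speeds of $2N$ Attackers.
We then show that capturing more than $N$ of them requires predictions about the partition.
Finally, we choose the partition at random.

\subsection{Ladder Configuration}
Take numbers $0<a_0<a_1<\dots<a_{N+1}=1$ with $a_{i+1}\ge100a_i$, and put $\delta=a_0$.

\begin{definition}[Ladder]
The ladder consists of Attackers $P_i$ and $Q_i$ for $1\le i\le N$.
They start at the angles $a_i$ and $-a_i$ respectively, both at radius $1+\delta a_i$.
\end{definition}

Let $\Pi$ be a partition of $\{1,\dots,N\}$ into \emph{blocks} $[s,f]=\{s,\dots,f\}$ of consecutive integers.

\begin{definition}[Profile of a Partition]\label{def:profile}
If $i$ belongs to the block $[s,f]$, the maximum speeds of $P_i$ and $Q_i$ are
\begin{equation}\label{eq:ladderspeeds}
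\nu_{P_i}=\frac{\delta a_i}{a_i+\alpha_i},\qquad \nu_{Q_i}=\frac{\delta a_i}{\beta_i}.
\end{equation}
Here $\alpha_i$ and $\beta_i$ are fixed functions of $(i,s,f)$ satisfying
\begin{equation}\label{eq:windows}
10a_{s-1}\le\alpha_i\le\frac{a_s}{10},\qquad 10a_f\le\beta_i\le\frac{a_{f+1}}{10}.
\end{equation}
We denote this profile by $\bnu_\Pi$.
\end{definition}

The shortest times to the perimeter are $a_i+\alpha_i$ for $P_i$ and $\beta_i$ for $Q_i$.
All speeds are below $\delta$, and $\nu_{P_i}>\delta/2$.

\begin{lemma}\label{lem:informed}
For every partition, $V(\bnu_\Pi)=0$.
\end{lemma}
\begin{proof}
The Turret treats the blocks in increasing order.
For $[s,f]$ it moves at full rate along $0\to2a_f\to-2a_f\to0$, which takes time $8a_f$.
This excursion begins at a time
\[
t_s\le8\sum_{1\le k<s}a_k\le8.1\,a_{s-1},
\]
and the whole tour ends before time $1$.
Until then, an Attacker outside the target can change its angle by at most $\delta=a_0$.

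Let $i\in[s,f]$.
The Turret points at $a_i+a_0$ at time
\[
t_s+a_i+a_0\le a_i+9.1\,a_{s-1}<a_i+\alpha_i .
\]
By continuity it has captured $P_i$ by then.
It points at $-2a_f\le-a_i-a_0$ at time $t_s+6a_f<7a_f<\beta_i$, so it also captures $Q_i$.
\end{proof}

\subsection{Preventing the Turret from Probing}
An uninformed Turret might turn back briefly to see which Attackers accelerate.
The next strategy discloses a block only when it is too late to reach the remaining $P_i$ of that block.
For $1\le s\le N$, define
\begin{equation}\label{eq:tau}
\tau_s=\min\Big\{1,\ \inf\{t\ge0:\theta_T(t)\le t/2-a_s\}\Big\}.
\end{equation}
Here $\theta_T$ is followed continuously as a real number.
Thus $\tau_s$, if it is below $1$, is the first time that the Turret lags $a_s$ behind a marker turning at half its maximum rate.
We have
\begin{equation}\label{eq:ahead}
\theta_T(t)\ge t/2-a_s\qquad\text{for }0\le t\le\tau_s,
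\end{equation}
with equality at $\tau_s$ if $\tau_s<1$.

\begin{definition}[The Pacing Strategy]
All motion is radially inward and ends at the perimeter.
For each block $[s,f]$ and each $i\in[s,f]$:
\begin{itemize}
\item Until $\tau_s$, $P_i$ moves at speed $\delta/2$ and $Q_i$ stands still.
\item At $\tau_s$ the block is \emph{released}, and both switch to their maximum speeds.
\end{itemize}
\end{definition}
Before its release, the motion of a block is feasible for every partition and does not depend on the partition.
It is therefore information limiting in the sense of~\cite{source}.

Since $\theta_T(t)\ge-t$, we have $\tau_s\ge2a_s/3>a_0$.
We may thus define the Turret's \emph{bids}
\begin{equation}
c_s=\max\{k\in\{0,\dots,N+1\}:a_k\le\tau_s\}.
\end{equation}
The next two lemmas show that $c_s$ acts as a prediction of the end of a block starting at $s$.

\begin{lemma}\label{lem:bids}
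Fix a pure Turret strategy $\gamma$, and let the Attackers use the pacing strategy.
Then $c_1\le\dots\le c_N$.
Moreover, each $c_s$ is a function of the blocks of $\Pi$ that start before $s$.
\end{lemma}
\begin{proof}
We construct the play inductively.
Let $X^1$ be the Attacker paths when no block is ever released.
Given $X^s$, compute $\tau_s$ from the Turret path $\gamma(X^s)$.
If a block starts at $s$, obtain $X^{s+1}$ by releasing that block at $\tau_s$.
Otherwise put $X^{s+1}=X^s$.

The paths $X^s$ and $X^{s+1}$ agree on $[0,\tau_s]$, and so do the Turret's responses.
Together with \eqref{eq:ahead} and $a_{s+1}>a_s$, this gives $\tau_{s+1}\ge\tau_s$.
Consequently $X^{N+1}$ agrees with $X^s$ on $[0,\tau_s]$ for every $s$.
It is therefore the actual play, and the computed times are those in \eqref{eq:tau}.
The construction of $X^s$, and hence of $\tau_s$, uses only the blocks that start before $s$.
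\end{proof}

\begin{lemma}\label{lem:dilemma}
Let the Attackers use the pacing strategy, and let $i$ belong to the block $[s,f]$.
If $c_s<i$, then $P_i$ breaches.
If $c_s>f$, then $Q_i$ breaches.
\end{lemma}
\begin{proof}
All paths reach the perimeter by time $1.1$.
The Turret cannot go around the circle in that time, so alignment means equality of real angles.

Suppose $c_s<i$, that is, $\tau_s<a_i$.
At time $\tau_s$, the Turret has not yet pointed at $a_i$, and $P_i$ is at distance $\delta(a_i-\tau_s/2)$ from the perimeter.
The time that $P_i$ still needs is
\[
\Big(a_i-\frac{\tau_s}{2}\Big)\frac{a_i+\alpha_i}{a_i}\le a_i-\frac{\tau_s}{2}+\alpha_i .
\]
By the equality case of \eqref{eq:ahead}, the Turret needs at least $a_i-\tau_s/2+a_s$.
Since $\alpha_i<a_s$, it is too late.

Suppose $c_s>f$, that is, $\tau_s\ge a_{f+1}$.
By \eqref{eq:ahead}, $\theta_T>-a_s\ge-a_i$ on $[0,\tau_s]$, so $Q_i$ has not been captured.
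At its release, the angular separation is
\[
\theta_T(\tau_s)+a_i\ge\tau_s/2\ge a_{f+1}/2>\beta_i .
\]
Hence $Q_i$ reaches the perimeter first.
\end{proof}

Write $[s(i),f(i)]$ for the block containing $i$.
Lemmas~\ref{lem:informed} and~\ref{lem:dilemma} give
\begin{equation}\label{eq:reduction}
\begin{gathered}
J(\gamma,\bnu_\Pi)-V(\bnu_\Pi)\ge N-G,\\
G\triangleq\#\{i:\ i\le c_{s(i)}\le f(i)\}.
\end{gathered}
\end{equation}
It remains to find a random partition for which $\E G$ is small under all bids allowed by Lemma~\ref{lem:bids}.

\subsection{Lists of Fixed Length}
Let $m,b\ge2$ be integers and $N=b^{m-1}$.
For $1\le j\le m$, cut $\{1,\dots,N\}$ into consecutive \emph{cells} of level $j$, each of length $b^{j-1}$.
A cell of level $j\ge2$ has $b$ children of level $j-1$.

\begin{definition}[Tree Prior]
Mark the cells independently, a cell of level $j$ with probability $1/j$.
A cell is \emph{reached} if none of its proper ancestors is marked.
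The blocks of $\Pi$ are the cells that are both reached and marked.
\end{definition}
All cells of level $1$ are marked, so this is a partition.
Let $\ell(i)$ be the level of the block containing $i$.
The profile of Definition~\ref{def:profile} then gives each Attacker at most $m$ possible speeds, one for each value of $\ell(i)$.

\begin{lemma}\label{lem:tree}
Under the tree prior, any bids with the two properties in Lemma~\ref{lem:bids} satisfy
\begin{equation}
\E G\le\frac Nm+\frac{(m-1)N}{bm}.
\end{equation}
\end{lemma}
\begin{proof}
Let $B=[s,f]$ be a cell of level $j$.
It is reached with probability $\prod_{k=j+1}^m(1-1/k)=j/m$.
Given that it is reached, the same telescoping product shows that $\ell(i)$ is uniform on $\{1,\dots,j\}$ for each $i\in B$.

The blocks starting before $s$, and the event that $B$ is reached, depend only on the marks of cells not contained in $B$.
Once $B$ is reached, $\ell(i)$ depends only on the marks of cells contained in $B$.
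Hence, for any event $H$ determined by $c_s$,
\begin{equation}\label{eq:uniform}
\Prob(H,\ \ell(i)=k)=\frac{\Prob(H,\ B\text{ reached})}{j}
\end{equation}
for all $i\in B$ and $1\le k\le j$.

Let $[s_j(i),f_j(i)]$ be the cell of level $j$ containing $i$, and define
\begin{align*}
E_{ij}&=\{i\le c_{s_j(i)}\le f_j(i)\},&&j\le m,\\
D_{ij}&=\{s_j(i)\le c_{s_{j+1}(i)}\le f_j(i)\},&&j<m .
\end{align*}
Applying \eqref{eq:uniform} with $k=j$ and with $k=1$ gives
\begin{equation}\label{eq:swap}
\E G=\sum_{i,j}\Prob(E_{ij},\ell(i)=j)=\sum_{i,j}\Prob(E_{ij},\ell(i)=1).
\end{equation}

Suppose that $E_{ij}$ and $E_{ij'}$ both occur, with $j<j'$.
Since the bids are nondecreasing,
\[
i\le c_{s_{j'}(i)}\le c_{s_{j+1}(i)}\le c_{s_j(i)}\le f_j(i),
\]
so $D_{ij}$ occurs.
Therefore
\begin{equation}\label{eq:charge}
\sum_{j\le m}\mathbf 1_{E_{ij}}\le1+\sum_{j<m}\mathbf 1_{D_{ij}} .
\end{equation}

Now fix a cell $B=[s,f]$ of level $j+1$.
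For $i\in B$, the event $D_{ij}$ says that $c_s$ and $i$ lie in the same child of $B$.
It is determined by $c_s$, and it occurs for at most $|B|/b$ indices $i\in B$.
By \eqref{eq:uniform},
\[
\sum_{i\in B}\Prob(D_{ij},\ell(i)=1)\le\frac{|B|}{b}\,\frac{\Prob(B\text{ reached})}{j+1}=\frac{|B|}{bm}.
\]
Summing over these cells and over $j<m$ gives $(m-1)N/(bm)$.
The constant term in \eqref{eq:charge} contributes $\sum_i\Prob(\ell(i)=1)=N/m$ to \eqref{eq:swap}, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For all $n,m\ge2$,
\begin{equation}\label{eq:main}
1-m\Big(\frac2n\Big)^{\frac1{m-1}}\le\frac{2m}{m-1}\cdot\frac{\Dind(n,m)}{n}\le1 .
\end{equation}
The lower bound remains valid if only two distinct lists may occur among $S_1,\dots,S_n$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:guess}.

For the lower bound, put $\rho=(n/2)^{1/(m-1)}$.
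We may assume $\rho>m$, since regret is nonnegative.
Take $b=\lfloor\rho\rfloor$ and the ladder with $N=b^{m-1}\le n/2$.
The Appendix gives parameters satisfying \eqref{eq:windows} for which all $P_i$ share one list of $m$ speeds and all $Q_i$ share another.
The remaining $n-2N$ Attackers receive the first list and stand on the Turret's initial line of sight, so they affect neither the payoff nor the information.

Under the tree prior, \eqref{eq:reduction} and Lemma~\ref{lem:tree} show that every pure strategy has expected regret at least
\[
N\Big(1-\frac1m\Big)\Big(1-\frac1b\Big)=\frac{m-1}{m}\,b^{m-2}(b-1).
\]
By \eqref{eq:dual}, this is a lower bound on $\Delta$.
Finally,
\[
b^{m-2}(b-1)\ge(\rho-1)^{m-2}(\rho-2)\ge\frac n2\Big(1-\frac m\rho\Big).\qedhere
\]
\end{proof}

\begin{remark}[The Loss Is Caused by Concealment]
Suppose that the Attackers in a profile $\bnu_\Pi$ used their maximum speeds from the start.
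The Turret could watch them for time $a_0/2$, identify the profile, and then follow the tour of Lemma~\ref{lem:informed}, whose margins allow this delay.
There would be no breach.
Thus all the breaches in the lower bound are gained by moving slowly.
\end{remark}

\begin{remark}[One List for All Attackers]
Suppose that the speeds are individual but the lists must coincide: $\cN=S^n$ with $|S|\le m$ and $m\ge4$.
Taking $S$ to be the union of two lists of length $\lfloor m/2\rfloor$ shows that the worst-case regret per Attacker lies asymptotically between $\frac12-\frac{1}{2\lfloor m/2\rfloor}$ and $\frac12-\frac1{2m}$.
\end{remark}

\subsection{Long Lists}
Let $H_N=\sum_{k=1}^N1/k$.

\begin{theorem}\label{thm:long}
For $n=2N$ there are initial positions, lists of at most $N$ speeds, and a prior with the following properties.
Every profile in the support has $V=0$.
Against the pacing strategy, every Turret strategy concedes at least $N-2N/H_N$ breaches in expectation.
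\end{theorem}
\begin{proof}
Use the ladder with $a_i=100^{\,i-N-1}$, $\alpha_i=a_s/10$, and $\beta_i=10a_f$.
These satisfy \eqref{eq:windows} and give each Attacker at most $N$ possible speeds.
Let $L_1,L_2,\dots$ be independent, with values in $\{1,\dots,N\}$ and $\Prob(L_j\ge k)=1/k$ for $1\le k\le N$.
Form consecutive blocks with these lengths, and truncate the last block at $N$.
Let $K$ be the number of blocks.

Suppose that the $j$-th block exists and starts at $s$.
By Lemma~\ref{lem:bids}, the number $u=\max\{c_s-s+1,0\}$ is determined by $L_1,\dots,L_{j-1}$.
The block contributes at most $u\mathbf 1_{\{L_j\ge u\}}$ to $G$, and this has conditional mean at most $1$.
Hence $\E G\le\E K$.
Since $\E L_j=H_N$ and $L_1+\dots+L_K<2N$, Wald's identity gives $\E K\le2N/H_N$.
The claim follows from Lemmas~\ref{lem:informed} and~\ref{lem:dilemma}.
\end{proof}

In this example an informed Turret captures everyone, while an uninformed Turret captures an expected fraction of at most $1/2+1/H_N$.
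Both guarantees of Theorem~\ref{thm:sweep} are therefore asymptotically optimal when the lists are unrestricted.
For odd $n$, add one Attacker on the initial line of sight.

\section{Attackers with a Common Speed}
The ladder relies on a trade-off: a longer block makes the $P_i$ faster and the $Q_i$ slower.
This cannot happen when all Attackers share one speed, as they do in~\cite{source}.
Throughout this section, put $M=m-1\ge1$, list the speeds as $v_0>\dots>v_M$, and let $Y$ be the index of the true speed.
Let $C_y=n-V(v_y,\dots,v_y)$, so that $C_0\le\dots\le C_M\le n$.

\subsection{Turret Choosing a Speed Threshold}
\begin{lemma}\label{lem:comupper}
We have $\Dcom(n,m)\le(1-1/m)^m n$ and $\Dcom(n,2)\le\lfloor n^2/4\rfloor/n$.
\end{lemma}
\begin{proof}
Fix a prior and let $q_y=\Prob(Y\ge y)$.
An optimal strategy for $v_y$ stops at least $C_y$ Attackers whenever $Y\ge y$.
The Turret can therefore stop $R=\max_yq_yC_y$ Attackers in expectation.
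By \eqref{eq:dual}, it suffices to bound $\E C_Y-R$.
This is zero if $R=0$, so suppose $R>0$.

Put $\tilde C_y=\max\{C_y,R\}$.
Then $\tilde C_0=R$, and $q_y\le R/\tilde C_y$ whenever $\tilde C_y>\tilde C_{y-1}$.
With $u=(R/n)^{1/M}$, the inequality of arithmetic and geometric means gives
\begin{align*}
\E C_Y-R&\le\sum_{y=1}^Mq_y(\tilde C_y-\tilde C_{y-1})\\
&\le R\sum_{y=1}^M\Big(1-\frac{\tilde C_{y-1}}{\tilde C_y}\Big)\le nMu^M(1-u).
\end{align*}
The last expression is largest at $u=M/m$, where it equals $(1-1/m)^mn$.

For $m=2$, we have more precisely
\begin{align*}
\E C_Y-R&=\min\{q_1(C_1-C_0),\,(1-q_1)C_0\}\\
&\le C_0(1-C_0/C_1)\le C_0(n-C_0)/n .
\end{align*}
The second claim follows because $C_0$ is an integer.
\end{proof}

\subsection{Attackers Drawing the Turret Away}
\begin{lemma}\label{lem:comlower}
If $n=h+Mk$ for positive integers $h$ and $k$, then
\begin{equation}\label{eq:comlower}
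\Dcom(n,m)\ge h\bigg(1-\Big(\frac{h}{h+k}\Big)^{M}\bigg).
\end{equation}
\end{lemma}
\begin{proof}
We use a new set of angles: $a_M=1/10$ and $a_{j-1}=a_j^2/10$ for $1\le j\le M$.
Let $\delta=a_0/10$, $T_y=1+3a_y$, and $v_y=\delta/T_y$.
A group $Q$ of $h$ Attackers starts at angle $-1$ and radius $1+\delta$.
For $1\le j\le M$, a group $P_j$ of $k$ Attackers starts at angle $a_j$ and radius $1+v_j(a_j+2\delta)$.

First, consider a Turret that knows $Y=y$.
It turns CCW to $a_y+\delta$ and then sweeps CW.
An Attacker's angle changes by at most $\delta t$ in time $t$.
For $j\le y$, the group $P_j$ is thus captured by time $a_j+\delta$, before it can arrive.
The Turret reaches $-1-2\delta$ at time $1+2a_y+4\delta<T_y<2$, so $Q$ is captured as well.
Hence $C_y\ge h+yk$.

Next, let all Attackers move radially inward at the slowest speed $v_M$.
If $Y=y<M$, they switch to $v_y$ when $\theta_T$ first equals $4a_y$.
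All paths reach the perimeter by time $1.3$, so the Turret cannot go around the circle.

If the switch occurs, every $P_j$ with $j>y$ breaches.
Indeed, the Turret has not yet pointed at $a_j$, and the time that $P_j$ still needs is at most
\[
(a_j+2\delta)\frac{T_y}{T_j}\le a_j-a_j^2+2\delta<a_j-4a_y .
\]
Here we used $1-T_y/T_j=3(a_j-a_y)/T_j\ge a_j$ and $a_j^2\ge10a_y$.
If the switch occurs before time $1$, then $Q$ also breaches.
It has not been captured, and it needs time at most $T_y<1+4a_y$.

Fix a pure Turret strategy and consider the play in which no switch is made.
Let $z$ be the largest index for which $P_z$ is captured in that play, or $0$ if there is none.
Such a capture occurs before time $1$.
For every $y$, the actual play agrees with this one until the switch.

If $y<z$, the switch occurs before time $1$.
At most $yk$ Attackers are stopped, so the regret is at least $h$.

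If $y\ge z$, no group $P_j$ with $j>z$ is captured.
This is clear if there is no switch, and after a switch we have shown it for $j>y$.
For $z<j\le y$, the Turret passed $a_j$ before the switch without a capture, so $P_j$ had already breached.
The regret is therefore at least $(y-z)k$.

Finally, take $p=h/(h+k)$ and $\Prob(Y\ge j)=p^j$ for $0\le j\le M$.
Since $kp/(1-p)=h$, the expected regret is at least
\[
h(1-p^z)+k\sum_{j=z+1}^Mp^j=h(1-p^M)
\]
for every $z$.
Equation \eqref{eq:dual} completes the proof.
\end{proof}

\begin{theorem}\label{thm:common}
For $n\ge2$,
\begin{equation}
\Dcom(n,2)=\lfloor n^2/4\rfloor/n .
\end{equation}
For every $m\ge2$, we have $\Dcom(n,m)\le(1-1/m)^mn<n/e$.
Moreover,
\begin{equation}
\lim_{m\to\infty}\liminf_{n\to\infty}\frac{\Dcom(n,m)}{n}>0.3178 .
\end{equation}
\end{theorem}
\begin{proof}
The upper bounds are those of Lemma~\ref{lem:comupper}.
For $m=2$, apply Lemma~\ref{lem:comlower} with $h=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$.

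The outer limit in the last claim exists by monotonicity in $m$.
Fix $\eta\in(0,1)$, and take $k=\lfloor(1-\eta)n/M\rfloor$ and $h=n-Mk$.
After division by $n$, the bound \eqref{eq:comlower} tends to $\eta(1-e^{1-1/\eta})$ as first $n$ and then $m$ tends to infinity.
At $\eta=0.466$ this exceeds $0.3178$.
\end{proof}

\section{Numerical Comparison}
Table~\ref{tab:values} evaluates the bounds.
The common-speed lower bounds for $m=3,4$ use \eqref{eq:comlower} with $h/n\to1/2$.

\begin{table}[h]
\caption{Worst-case regret per Attacker as $n\to\infty$.}
\label{tab:values}
\centering
\begin{tabular}{|c|c|c|}
\hline
$m$ & Individual speeds & Common speed\\ \hline
$2$ & $1/4$ & $1/4$\\ \hline
$3$ & $1/3$ & between $0.277$ and $0.297$\\ \hline
$4$ & $3/8$ & between $0.289$ and $0.317$\\ \hline
$m\to\infty$ & $1/2$ & between $0.317$ and $0.368$\\ \hline
\end{tabular}
\end{table}

With two candidates, a single dilemma between two groups already attains the constant $1/4$, even though individual speeds allow $2^n$ profiles.
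A third candidate raises the constant in both models.
Since $(1-1/m)^{m-1}<1/2$ for $m\ge3$, individual speeds have a strictly larger constant than a common speed from that point on.

\section{Conclusion}
We determined the asymptotic worst-case value of concealed speed in turret defense when each Attacker has its own list of $m$ candidate speeds.
It is a fraction $(m-1)/(2m)$ of the team.
A single random guess achieves this guarantee.
The pacing strategy shows that inference from the observed motion cannot improve the constant, since the Attackers can delay each disclosure until the Turret has committed.
The exact constants for a common speed and for one shared list remain open when $m\ge3$.
We also do not know whether the term of order $n/\log n$ in Theorem~\ref{thm:long} is necessary.

\section*{APPENDIX}
\subsection*{Realizing the Tree Prior with Two Lists}
Put $g_j=(2b-1)^{j-1}$ for $1\le j\le m$.
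For $1\le i\le N=b^{m-1}$, write $i-1=\sum_{k=1}^{m-1}d_kb^{k-1}$ with digits $0\le d_k<b$, and let
\[
\varphi(i)=2\sum_{k=1}^{m-1}d_kg_k .
\]
Set $\varphi(0)=-2g_m$, $\varphi(N+1)=2g_m$, and $a_i=10^{\varphi(i)-2g_m}$ for $0\le i\le N+1$.

Let $[s,f]$ be a cell of level $j$.
Only the digits $d_1,\dots,d_{j-1}$ vary within it, so
\begin{equation}\label{eq:width}
\varphi(f)-\varphi(s)=2(b-1)\sum_{k<j}g_k=g_j-1 .
\end{equation}
In passing from one cell of level $j$ to the next, some digit $d_k$ with $k\ge j$ increases by one, and the lower digits drop from $b-1$ to $0$.
This raises $\varphi$ by $2g_k-(g_k-1)=g_k+1$.
The gaps at the two ends are $2g_m$ and $g_m+1$.
Hence
\begin{equation}\label{eq:gap}
\min\{\varphi(s)-\varphi(s-1),\ \varphi(f+1)-\varphi(f)\}\ge g_j+1 .
\end{equation}
The case $j=1$ gives $a_{i+1}\ge100a_i$, as the ladder requires.

When the block of $i$ is a cell $[s,f]$ of level $j$, choose
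\[
\alpha_i=10^{-g_j}a_i,\qquad \beta_i=10^{g_j}a_i .
\]
By \eqref{eq:width} and \eqref{eq:gap},
\begin{align*}
\varphi(s-1)+1&\le\varphi(i)-g_j\le\varphi(s)-1,\\
\varphi(f)+1&\le\varphi(i)+g_j\le\varphi(f+1)-1,
\end{align*}
which is \eqref{eq:windows}.
The speeds \eqref{eq:ladderspeeds} become
\[
\nu_{P_i}=\frac{\delta}{1+10^{-g_j}},\qquad \nu_{Q_i}=\delta\,10^{-g_j}.
\]
They depend only on the level $j$, so they form two lists of $m$ speeds each.

\end{document}
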